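\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{{\rm dist}}

\title{\LARGE \bf Singularity-Free Guiding Vector Fields for Nonlinear Systems:\\ A Dimension-Free Bound on the Number of Virtual Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One virtual coordinate gives a single integrator a singularity-free guiding vector field that converges globally to a desired path. This paper asks how many virtual coordinates an arbitrary robot needs. We consider smooth control systems with a convex input set on a manifold of dimension $n$. Suppose that some continuous controller, of any finite or infinite order, drives the path-following error to zero stably and uniformly on compact sets. We prove that a smooth singularity-free field with \emph{five} virtual coordinates then drives the error to zero from every initial state, whatever $n$ is. A path parameter, if the error uses one, is a sixth coordinate. If the error is also a Lyapunov function for a smooth local control law, the field can be made to hand over to that law in finite time, and for such fields the hypothesis is necessary as well. The proof adapts the engulfing method of topology: the controller runs open-loop plans and abandons them near a set whose dimension drops at every attempt. Running a plan without interruption can require more than $(n-1)/3$ coordinates. We do not know whether five is optimal.
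\end{abstract}

\section{Introduction}
A guiding vector field steers a robot to a desired path and then along it. In the plane, such a field must vanish somewhere if the path is closed. Yao, Garcia de Marina and Cao \cite{ygc} removed these singular points by appending one virtual coordinate to the state, and obtained global convergence for a single integrator. The construction extends to higher dimensions \cite{tro}, and has been adapted to prescribed physical speeds \cite{xiao} and to flat systems \cite{gool}. Each design uses the structure of its model. It is natural to ask what virtual coordinates can achieve for a general robot, with drift, input bounds and obstacles, and how many of them it needs.

Topology restricts what continuous feedback can do \cite{wilson,sontag,kvalheim}, and added states can enlarge its reach \cite{coronpraly}. For some classes of systems a clock is enough. Coron proved this for the global stabilization of driftless systems on $\R^n$ under the Lie rank condition \cite{coron92}, and for local stabilization under controllability hypotheses \cite{coron95}. For a general system, the evident construction stores the initial state and replays an open-loop plan. This takes a number of coordinates that grows with $n$. We know of no earlier bound for general systems that is independent of $n$.

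\textbf{Contributions}: We prove such a bound for all smooth systems with a convex input set, with no rank condition. Assume that some continuous controller makes the path-following error converge to zero, stably and uniformly on compact sets. Then five virtual coordinates, in addition to a possible path parameter, give a smooth singularity-free field under which the error converges to zero from every initial state (Theorem~\ref{thm:nolocal}). If a smooth local law with the error as a Lyapunov function is given, the field can also be made to coincide with that law after a finite time, and from the start if it is suitably initialized near the path. Such a field exists with some number of virtual coordinates if and only if it exists with five (Theorem~\ref{thm:main}). Both results follow from Theorem~\ref{thm:block}, by which five coordinates can approximately execute any continuous family of plans in at most $n$ attempts.

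The dimension count comes from the engulfing method of Stallings and Zeeman \cite{stallings}, in the form that follows the tracks of a homotopy \cite{bing}. General position of open-loop trajectories was used for local stabilization in \cite{coron95}. Writing to a continuous memory by high gain is a standard device \cite{branicky}, and combining local and global laws is the subject of \cite{prieur}. What is new here is an engulfing procedure carried out by a feedback law, for a system that need not be able to stop, reverse or move sideways.

Section~\ref{sec2} shows why two simpler designs fail, and Section~\ref{sec3} states the problem. Section~\ref{sec4} contains the construction and the main theorems. Section~\ref{sec5} discusses their scope, and Section~\ref{sec6} concludes.

\section{Motivation}\label{sec2}
Two difficulties already appear for the single integrator $\dot x=u$. The first is that a virtual coordinate that only counts time may be useless. Identify $M=\R^2\times\mathbb S^1$ with an unknotted open solid torus in $\R^3$. Let $\Gamma$ be its core circle with a small trefoil knot tied in it.

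\begin{prop}[A Clock Is Not Enough]\label{prop:clock}
No smooth time-varying vector field on $M$ has forward complete solutions with $\dist(x(t),\Gamma)\to0$ uniformly for $x(0)$ in compact sets.
\end{prop}
\begin{proof}
The flow would isotope the unknotted core circle to a knot inside a thin tube around $\Gamma$. This knot generates $\pi_1(M)$, so it has winding number $\pm1$ in the tube. The genus of a satellite knot is at least the absolute winding number times the genus of its companion \cite{schubert}. The knot therefore has genus at least one, a contradiction.
\end{proof}

Yet $M$ deformation retracts onto $\Gamma$, so open-loop motions to $\Gamma$ can be chosen continuously in the initial state. They cross one another, and a controller has to remember which one it is executing. The second difficulty is that this can take many coordinates. The proof uses the deleted product obstruction to approximating maps by embeddings \cite{repovs}.

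\begin{prop}[Uninterrupted Plans Are Expensive]\label{prop:memory}
Let $m\ge1$ and $n=3m+1$. There are a compact set $K\subset\R^n$, a continuous map $R:K\to\R^n$ and $\eta>0$ with the following property. Suppose a smooth system on $\R^n\times\R^\nu$, started at $x(0)=a$ with $w(0)$ continuous in $a$, satisfies $|x(1)-R(a)|<\eta$ for all $a\in K$. Then $\nu>m$.
\end{prop}
\begin{proof}
Take a smooth embedding $j:\R P^m\to\R^{2m}$ and a tubular retraction onto its image. Let $\zeta\in\mathbb S^m$ and $h=(h_1,h_2)\in\R^{2m}\times\R^{m+1}$ with $|h|\le r$, where $r$ is small. The point $j[\zeta]+h_1$ retracts to a line in $\R^{m+1}$. Let $\zeta(h_1)$ be the unit vector on this line that is close to $\zeta$. Put
\[
a(\zeta,h)=\big(j[\zeta]+h_1,\ \zeta(h_1)+h_2\big),
\]
and let $K$ be the set of these points. Let $R$ subtract from the second component the nearer unit vector on the line determined by the first. Then $R(a(\zeta,h))=(j[\zeta],0)+h$. Take $\eta=r/2$.

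The map $\Phi(a)=(x(1),w(1))$ is continuous and injective. Hence the odd map
\[
\Delta(\zeta,h)=\Phi(a(\zeta,h))-\Phi(a(-\zeta,-h))
\]
has no zero. Its $\R^n$ component is within $2\eta$ of $2h$, so it has positive inner product with $h$ when $|h|=r$. For $|h|=r$ and $0\le\tau\le1$, set $\Delta(\tau\zeta,h)=\tau\Delta(\zeta,h)+(1-\tau)(h,0)$. We obtain an odd map without zeros from the sphere $\partial(D^{m+1}\times D^n_r)$, of dimension $m+n$, to $\R^{n+\nu}$. The Borsuk--Ulam theorem gives $\nu>m$.
\end{proof}

Thus no fixed number of coordinates can execute all the plans $u=R(a)-a$, even approximately. We avoid this limit by letting the controller abandon a plan and start a new one from its current position.

\section{Problem Formulation}\label{sec3}
Consider the system
\begin{equation}\label{plant}
\dot x=f(x,u),\qquad x\in M,\quad u\in U.
\end{equation}
Here $M$ is a connected smooth manifold of dimension $n\ge1$ without boundary, $U\subseteq\R^m$ is nonempty and convex, and $f$ is smooth on $M\times\R^m$. Smooth means $C^\infty$. Obstacles are modeled by taking $M$ to be the open free space.

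The \emph{path-following error} is a smooth function $e:M\to[0,\infty)$, and the desired path is its zero set. For a parametrized and possibly self-intersecting path $\gamma$, one includes the parameter $\vartheta$ in $x$, as in \cite{ygc}. Then $e$ is the squared distance from the robot's position to $\gamma(\vartheta)$, and $\dot\vartheta$ is one of the inputs. A positive lower bound on this input enforces progress along the path. In the counts below, $\vartheta$ belongs to the plant.

Fix a complete Riemannian metric on $M$ for which $e$ is $1$-Lipschitz; adding ${\rm d}e^2$ to any complete metric gives one. Its distance is denoted by $d$. Closed bounded sets are compact.

A \emph{controller of order $\nu$} is a pair of smooth maps
\[
u=\mu(x,w)\in U,\qquad \dot w=g(x,w),\qquad w\in\R^\nu .
\]
Its \emph{guiding vector field} is $\chi=(f(x,\mu),g)$ on $M\times\R^\nu$.

We compare these controllers with a much larger class. A \emph{strategy} is a continuous map $\pi:[0,\infty)\times M\to U$ such that the solution $X(t,a)$ of $\dot x=f(x,\pi(t,a))$, $x(0)=a$, exists for all $t\ge0$. We call $\pi(\cdot,a)$ the \emph{plan} of $a$. Any controller whose closed loop is forward complete, and whose input depends continuously on time and on the initial position, defines a strategy. Its internal state space can be arbitrary.

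\begin{assump}\label{as:global}
There is a strategy such that $e(X(t,a))\to0$ as $t\to\infty$, uniformly for $a$ in compact sets, and such that
\[
\sigma(r):=\sup\big(\{r\}\cup\{e(X(t,a)):t\ge0,\ e(a)\le r\}\big)
\]
tends to $0$ as $r\to0$. The value $\sigma(r)=\infty$ is allowed.
\end{assump}

\begin{assump}\label{as:local}
A smooth \emph{local law} $k:M\to U$ is given. The solutions of $\dot x=f(x,k(x))$ that start in $\{e\le1\}$ exist for all $t\ge0$, and along them $e$ is nonincreasing and tends to $0$.
\end{assump}

The level $1$ is only a normalization. By Dini's theorem, the convergence in Assumption~\ref{as:local} is uniform on compact subsets of $\{e\le1\}$.

\begin{problem}\label{problem}
Find a controller with the following properties.

1) The field $\chi$ has no singular points.

2) All solutions exist for $t\ge0$, and $e(x(t))\to0$ uniformly for $(x(0),w(0))$ in compact subsets of $M\times\R^\nu$.

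3) On each compact set of initial states, $u=k(x)$ after a common finite time. Moreover, there are $\delta>0$ and a nonempty open set $W_0\subseteq\R^\nu$ such that $u=k(x)$ for all $t\ge0$ whenever $e(x(0))<\delta$ and $w(0)\in W_0$.
\end{problem}

By 3), every solution inherits the convergence rate of the local law and its motion along the path. For $w(0)\in W_0$, the path is invariant and the error is Lyapunov stable.

\section{Global Path Following with Five Virtual Coordinates}\label{sec4}
The virtual coordinates are a \emph{counter} $c\in\R$, a \emph{timer} $s\in\R$ and a \emph{tag} $z\in\R^3$. We first show that the position, the timer and the tag identify the current plan outside a small set. We then build a controller that abandons the exceptional plans, and finally we solve Problem~\ref{problem}. In the first two subsections, $\pi$ is any strategy and $k:M\to U$ is any smooth map.

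\subsection{Tagging the Plans}
Call a subset of $M$ \emph{$p$-thin} if it is covered by the images of countably many smooth maps from second countable manifolds of dimension at most $p$. For $p<0$ this means that the set is empty. Every subset of $M$ is $n$-thin.

\begin{lemma}[General Position]\label{lem:tag}
Let $S\subset M$ be compact and $p$-thin, and let $T,\eta>0$. There are a smooth map $\tilde\pi:\R\times M\to U$ and a smooth compactly supported map $\omega:M\to\R^3$ with the following properties. The solutions $\tilde X(s,a)$ generated by $\tilde\pi$ are defined on a neighborhood of $[0,T]\times S$, and $d(\tilde X,X)<\eta/2$ on $[0,T]\times S$. Put
\[
\Psi(s,a)=\big(\tilde X(s,a),\,s,\,\omega(a)\big)\in M\times\R^4 .
\]
Let $B$ be the set of $a\in S$ such that, for some $s\in[0,T]$, either $\Psi$ is not an immersion at $(s,a)$, or $\Psi(s,a)=\Psi(s,a')$ for some $a'\in S\setminus\{a\}$. Then $B$ is compact and $(p-2)$-thin.
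\end{lemma}
\begin{proof}
Since $U$ is convex, a partition of unity gives a smooth $\pi_0:\R\times M\to U$ that is as close to $\pi$ as we wish. Let $Y(s,a,b)$ be the solution that starts at $a$ and uses the input $\pi_0(\cdot,b)$. It is smooth near $\{(s,a,a):s\in[0,T],\,a\in S\}$. The derivative $\partial_aY$ is invertible, being the derivative of a flow.

We may have no control authority in some directions, so we perturb the assignment of plans to initial states. Embed $M$ in a Euclidean space and choose a compactly supported cutoff equal to $1$ near $S$. Let $\lambda$ range over the tangential projections of affine vector fields, and $\omega$ over the affine maps to $\R^3$, both multiplied by the cutoff. For small $\lambda$, the map $A(b)=\exp_b\lambda(b)$ is a diffeomorphism of $M$. Set
\[
\tilde\pi(s,a)=\pi_0(s,A^{-1}(a)),
\]
so that $\tilde X(s,A(b))=Y(s,A(b),b)$.

Fix a small open neighborhood $W$ of $S$ and an open interval $I$ slightly larger than $[0,T]$. Restrict $\lambda$ to so small a ball that $A^{-1}(S)\subset W$, that the cutoff is $1$ on $W\cup A(W)$, that $Y(s,A(b),b)$ is defined on $I\times W$, and that $d(\tilde X,X)<\eta/2$ on $[0,T]\times S$. At two distinct points of $W$, variations of $\lambda$ give arbitrary variations of the two values of $A$. At one point, they give arbitrary variations of the $1$-jet of $A$. The same holds for $\omega$ on $A(W)$.

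We use parametric transversality \cite[Ch.~2]{gp}: if a smooth family of maps is transverse to a submanifold as a whole, then so is almost every member. Let $\psi:N\to M$, with $\dim N\le p$, be one of the maps that cover $S$.

\emph{Double points.} For $(\xi,b,b',s)\in N\times W\times W\times I$ with $b\ne b'$, consider the $2n+3$ equations
\begin{gather*}
A(b)=\psi(\xi),\qquad Y(s,A(b),b)=Y(s,A(b'),b'),\\
\omega(A(b))=\omega(A(b')).
\end{gather*}
With the parameters $(\lambda,\omega)$ included, they are transverse. Indeed, varying $\omega$ changes only the third, and does so arbitrarily. Varying $A(b')$ with $A(b)$ fixed preserves the first and changes the second arbitrarily, since $\partial_aY$ is invertible. Varying $A(b)$ changes the first arbitrarily. For almost all parameters, the solutions therefore form a manifold of dimension at most $p+2n+1-(2n+3)=p-2$.

\emph{Non-immersion points.} For $(\xi,b,s)\in N\times W\times I$, require that $A(b)=\psi(\xi)$ and that the derivative of
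\[
b\mapsto\big(Y(s,A(b),b),\ \omega(A(b))\big)
\]
is not injective. Linear maps $\R^n\to\R^{n+3}$ with kernel of dimension $i\ge1$ form a submanifold of codimension $i(i+3)\ge4$. Varying the derivatives of $A$ and $\omega$, with their values fixed, changes the derivative in question arbitrarily. For almost all parameters, the solutions therefore form finitely many manifolds of dimension at most $p+n+1-(n+4)=p-3$.

Choose parameters that are good for all the countably many $\psi$. The images of the solution manifolds under $\psi(\xi)$ cover $B$, so $B$ is $(p-2)$-thin. A limit of double points is a double point or a point where $\Psi$ is not locally injective, and the non-immersion points form a closed set. Hence $B$ is compact.
\end{proof}

\subsection{Execution with Interruptions}
Write $v=(s,z)$ and $q=(x,v)$, and give $M\times\R^4$ the product metric. Fix smooth nonnegative functions $\alpha,\beta,\varphi$ on $[0,3]$ such that:
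\begin{itemize}
\item $\alpha$ is supported in $(0,1)$ and has integral $1$;
\item $\beta\le1$ is supported in $(1,3)$ and equals $1$ on $[\frac32,\frac52]$;
\item $\varphi$ vanishes exactly at $2$ and equals $1$ outside $(\frac32,\frac52)$.
\end{itemize}
A \emph{stage} is the following controller on the slab $0\le c\le3$:
\begin{subequations}\label{stage}
\begin{align}
u&=(1-\beta(c))\,k(x)+\beta(c)\,\kappa(q),\\
\dot c&=G(c)\,\Lambda\,\big(\varphi(c)+\beta(c)h(q)\big),\\
\dot v&=\beta(c)\,(1,0)-G_0\,\alpha(c)\,\dot c\,(1+|y|^2)\,y .
\end{align}
\end{subequations}
Here $\Lambda=(1+|f(x,u)|^2)^{1/2}$ and $y=v-(0,\omega(x))$. The data are the smooth maps $\omega$, $\kappa:M\times\R^4\to U$ and $h:M\times\R^4\to[0,1]$, and a constant $G_0>0$. The gain $G\ge G_0$ is an arbitrary smooth function.

For $c<1$, the stage resets the timer and writes the tag. The counter then waits below $2$ while $h=0$, and the robot uses the input $\kappa$. Near $c=0$ and $c=3$, the controller is
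\begin{equation}\label{idle}
u=k(x),\qquad \dot v=0,\qquad \dot c=G(c)\Lambda .
\end{equation}
Translated stages can therefore be joined into one smooth controller, using a common gain $G$.

A \emph{pass} is a solution on $[0,t_f]$ that goes from $c=0$ to $c=3$. We write $a=x(0)$, and $v(0)$ is arbitrary. Given $S$, $T$ and $\eta$, a pass is
\begin{itemize}
\item \emph{idle} if $u=k(x)$ and $d(x(t),a)<\eta$ throughout;
\item \emph{active} if, for some $b\in S$ and all $t\in[0,t_f]$,
\[
d\big(x(t),X(\min\{t,T\},b)\big)<\eta;
\]
\item \emph{complete} if it is active and $t_f\ge T$.
\end{itemize}

A smooth controller cannot decide sharply whether to abandon a plan. Solutions close to the threshold abandon it at arbitrary times. This costs one of the two dimensions gained in Lemma~\ref{lem:tag}.

\begin{lemma}[Dimension Drop]\label{lem:stage}
Let $S$ be compact and $p$-thin, and let $T,\eta>0$. There is a compact $(p-1)$-thin set $S'$, empty if $p\le1$, with the following property. For every open $O'\supseteq S'$ there are an open $O\supseteq S$ and a stage such that, for every gain $G\ge G_0$:

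(i) the field has no zero in the slab, and every solution starting in the slab reaches $c=3$ in finite time;

(ii) every pass is idle or active;

(iii) every pass with $a\in O$ is complete or has $x(t_f)\in O'$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:tag} and set $S'=\tilde X([0,T]\times B)$. This set is compact and $(p-1)$-thin, and it is empty if $p\le1$. Distances to the empty set are understood to be infinite.

\emph{Step 1: the data.} Given $O'$, choose $r>0$ and $\eta'\in(0,\eta/2)$ such that
\begin{equation}\label{tube}
d(x,\tilde X(s,b))<\eta'\ \Longrightarrow\ x\in O'
\end{equation}
for all $s\in[0,T]$ and all $b\in S$ with $d(b,B)<2r$. Put
\[
Q=\{b\in S:d(b,B)\ge r\},\qquad \Sigma=\Psi([0,T]\times Q).
\]
Let $\iota(a)=(a,0,\omega(a))$. This is a closed embedding of $M$, and $\Sigma\cap\iota(M)=\iota(Q)$.

On the compact set $[0,T]\times Q$, the map $\Psi$ is injective and immersive, so it embeds a neighborhood of that set. A tubular retraction and a cutoff, together with the convexity of $U$, give a smooth $U$-valued map $\kappa$ such that
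\[
\kappa(\Psi(s,b))=\tilde\pi(s,b)\quad\text{on }[0,T]\times Q .
\]
We arrange that $\kappa(q)=k(x)$ outside a compact set $C_1$ that misses the closed set $\{\iota(a):d(a,S)\ge\eta/4\}$.

Let $Z$ be the smooth vector field
\[
\dot x=f(x,\kappa(q)),\qquad \dot s=1,\qquad \dot z=0 .
\]
For $b\in Q$, the curve $\Psi(\cdot,b)$ is a solution of $Z$ on $[0,T]$. By continuous dependence, there is $\rho\in(0,\min\{r,\eta'\})$ with the following property. Every solution of $Z$ starting within $\rho$ of $\iota(b)$, where $b\in Q$, exists on $[0,T+2\rho]$, and
\begin{equation}\label{shadow}
d\big(x(\tau),\tilde X(\min\{t,T\},b)\big)<\eta'/2
\end{equation}
for $\tau\in[0,T+2\rho]$ and $t\ge0$ with $|t-\tau|\le\rho$.

Call $a\in M$ \emph{near} if $\dist(\iota(a),\iota(Q))<\rho/2$, and \emph{far} otherwise. The images of the far points form a closed set disjoint from $\Sigma$. Choose $h$ to be $0$ on a neighborhood of $\Sigma$, and $1$ outside a compact set $C_2\subset\{s<T+\rho/2\}$ that misses these images. Choose $\rho'\in(0,\rho/2)$ such that solutions of $Z$ starting within $2\rho'$ of $\iota(Q)$ stay in $\{h=0\}$ on $[0,T]$. Set
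\[
O=\{a:\dist(\iota(a),\iota(S))<\rho'\}.
\]
Only $G_0$ remains to be chosen.

\emph{Step 2: proof of (i).} We have $\dot c\ge0$, and equality forces $c=2$, where $\dot s=1$. So the field has no zero. Outside the compact set $C_2\times[\frac32,\frac52]$ we have $\dot c\ge G_0\Lambda$. The time spent there and the distance that $x$ travels there are thus at most $3/G_0$. The time spent inside that set is bounded, because $\dot s=1$ whenever $c\in[\frac32,\frac52]$. Hence both the time spent in the slab and $x$ are bounded. So is $v$, since $\omega$ is bounded and the last term of its equation points toward $(0,\omega(x))$. The solution must therefore leave through $c=3$.

\emph{Step 3: writing the tag.} Let $\ell$ be a Lipschitz constant of $\omega$. For $c\in[0,1]$ we have $|{\rm d}x/{\rm d}c|\le1/G_0$, and so, where $y\ne0$,
\[
\frac{{\rm d}|y|}{{\rm d}c}\le-G_0\alpha(c)\,(|y|+|y|^3)+\frac{\ell}{G_0}.
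\]
Fix $\epsilon_1>0$. If $|y|\ge\epsilon_1$ on all of $[0,1]$, then the derivative of $1/|y|$ is at least $2G_0\alpha-\ell/(G_0\epsilon_1^2)$. Integration gives $1/\epsilon_1\ge2G_0-\ell/(G_0\epsilon_1^2)$, which is false for large $G_0$. Hence $|y|<\epsilon_1$ somewhere, and $|y|<\epsilon_1+\ell/G_0$ at $c=1$.

For $c\ge1$ the speed of $q$ is at most $\Lambda$. Consequently, given $\epsilon>0$, a large $G_0>1/\epsilon$ ensures the following for all passes. Each of the parts $c\le\frac32$ and $c\ge\frac52$ lasts less than $\epsilon$. On the first, $x$ moves by less than $\epsilon$, and $q$ is within $\epsilon$ of $\iota(a)$ for $c\in[1,\frac32]$. On the second, $q$ moves by less than $\epsilon$. Between them, $q$ is a solution of $Z$. We take $\epsilon$ small in terms of the data of Step 1.

\emph{Step 4: proof of (ii).} Suppose $a$ is far. Then $\dist(\iota(a),C_2)$ has a positive lower bound independent of $a$. While $q\notin C_2$ and $c\in[\frac32,\frac52]$, the elapsed time and the distance traveled by $q$ are at most $1/G_0$. For small $\epsilon$, therefore, $q$ does not reach $C_2$ in this part. The whole pass lasts less than $3\epsilon$, and $q$ stays within $3\epsilon$ of $\iota(a)$ for $c\ge1$. If $d(a,S)\ge\eta/4$, then $q$ also avoids $C_1$ for $c\ge1$, and the pass is idle. Otherwise it is active, with $b$ a point of $S$ nearest to $a$.

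Suppose $a$ is near, and take any $b\in Q$ such that $\iota(b)$ is within $\rho/2$ of $\iota(a)$. At $c=\frac32$, the point $q$ is within $\rho$ of $\iota(b)$, and $|s|<\rho/2$. If $c$ is still below $\frac52$ after a further time $T+\rho$, then $s>T+\rho/2$, so $h=1$ and $c$ reaches $\frac52$ within time $1/G_0<\rho$. Thus \eqref{shadow} applies to the whole middle part, and
\begin{equation}\label{near}
d\big(x(t),\tilde X(\min\{t,T\},b)\big)<\eta',\qquad 0\le t\le t_f .
\end{equation}
Since $d(\tilde X,X)<\eta/2$, the pass is active.

\emph{Step 5: proof of (iii).} Let $a\in O$, and take $b_0\in S$ such that $\iota(b_0)$ is within $\rho'$ of $\iota(a)$.

If $b_0\in Q$, then $a$ is near, and at $c=\frac32$ the point $q$ is within $2\rho'$ of $\iota(Q)$. The solution of $Z$ from there has $h=0$ for a time $T$. During this time $\dot c=G\Lambda\varphi(c)$, so $c$ cannot reach the zero $2$ of $\varphi$. The pass is complete.

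If $b_0\notin Q$, then $d(b_0,B)<r$. When $a$ is far, $x(t_f)$ is within $\rho'+3\epsilon<\eta'$ of $b_0=\tilde X(0,b_0)$. When $a$ is near, \eqref{near} holds for a point $b$ with $d(b,B)<r+\rho'+\rho/2<2r$. In both cases \eqref{tube} gives $x(t_f)\in O'$.
\end{proof}

A \emph{block} consists of $n$ consecutive stages.

\begin{theorem}[At Most $n$ Attempts]\label{thm:block}
Let $\pi$ be any strategy for \eqref{plant}. Let $K\subseteq M$ be compact, $F\subseteq M$ closed and $\eta>0$. Suppose a horizon $T(S)>0$ is assigned to every compact set $S$. Then there are compact sets $S_0,\dots,S_{n-1}\subseteq F$ and a block such that:

(a) stage $j$ satisfies (i) and (ii) of Lemma~\ref{lem:stage} for $S_j$, $T(S_j)$ and $\eta$;

(b) a solution entering the block with $x\in K$ either makes a complete pass, or has $x\notin F$ at the beginning or the end of some pass.
\end{theorem}
\begin{proof}
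Put $S_0=K\cap F$ and $S_{j+1}=S_j'\cap F$, where $S_j'$ is given by Lemma~\ref{lem:stage} for $S_j$, $T(S_j)$ and $\eta$. Then $S_j$ is $(n-j)$-thin, and $S_n=\emptyset$.

Choose the stages in reverse order. Put $O_n=\emptyset$. For $j=n-1,\dots,0$, apply the lemma with $O'=O_{j+1}\cup(M\setminus F)$, which contains $S_j'$. This gives stage $j$ and an open set $O_j\supseteq S_j$. If a solution violated (b), it would enter stage $0$ with $x\in O_0$. By (iii) and induction, it would leave stage $j$ with $x\in O_{j+1}$ for every $j$. This is impossible for $j=n-1$.
\end{proof}

We record two consequences of (a). Let $L$ be the closed $n\eta$-neighborhood of $\bigcup_jX([0,T(S_j)]\times S_j)$. This set is compact, and
\begin{equation}\label{exit}
\text{if some pass is active, the block ends with }x\in L.
\end{equation}
Next, put $\sigma_\eta(r)=\sigma(r+\eta)+\eta$. This function is nondecreasing in $r$ and $\eta$, and it is at least $r$. Since $e$ is $1$-Lipschitz, every idle or active pass satisfies
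\begin{equation}\label{growth}
e(x(t))\le\sigma_\eta(e(a)).
\end{equation}
Under Assumption~\ref{as:global}, each fixed iterate $\sigma_\eta^{j}(r)$ tends to $0$ as $(r,\eta)\to0$.

\subsection{The Guiding Vector Field}
\begin{theorem}[Five Coordinates Suffice]\label{thm:main}
For system \eqref{plant} under Assumption~\ref{as:local}, the following are equivalent.

(a) Problem~\ref{problem} has a solution of some order.

(b) Assumption~\ref{as:global} holds.

(c) Problem~\ref{problem} has a solution of order five.
\end{theorem}
\begin{proof}
Clearly (c) implies (a). Given (a), fix $w(0)\in W_0$. The resulting inputs form a strategy that converges uniformly on compact sets and has $\sigma(r)=r$ for small $r$. This proves (b). It remains to derive (c) from (b).

\emph{Construction.} Choose $\theta\in(0,\frac14)$ and $\eta_0\in(0,\theta/2)$ with $\sigma^n_{\eta_0}(2\theta)<\frac12$. Put $\eta_i=2^{-i}\eta_0$ and $F=\{e\ge\theta\}$. For each compact $S$, choose $T(S)$ such that $e(X(T(S),\cdot))<\theta$ on $S$.

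For $c\le0$ use \eqref{idle} with $G\ge1$. For $c\ge0$ place block $1$, rest slab $1$, block $2$, rest slab $2$, and so on. Block $i$ is given by Theorem~\ref{thm:block} for $K_i$, $F$ and $\eta_i$, where $K_i$ is specified below. Let $L_i$ be its set in \eqref{exit}.

\emph{Rest slab} $i$ is the controller \eqref{stage} with $\kappa=k$, $\omega=0$ and $G_0=3/\eta_i$. Its function $h$ depends only on $e(x)$, and is $0$ for $e\le\frac12$ and $1$ for $e\ge1$. In a rest slab $u=k(x)$. While $e\ge1$, the elapsed time and the distance traveled are at most $\eta_i$. Once $e\le1$, Assumption~\ref{as:local} applies. Thus a solution either leaves the rest slab in finite time, or stays in it for all time with $e\to0$. The latter happens if it enters with $e\le\frac12$, since then $h=0$ and the counter cannot pass the zero of $\varphi$.

Choose the compact sets $K_i$ inductively, with $K_i$ containing the ball of radius $i$ about a fixed point. Let $K_{i+1}$ also contain the closed $\eta_i$-neighborhood of $L_i$. Further, let it contain every arc of a solution of $\dot x=f(x,k(x))$ that starts in this neighborhood and lies in $\{\theta/2\le e\le1\}$. These arcs have bounded duration, by uniform convergence on compact sets, so their union is bounded.

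Choose one smooth gain $G$ that meets the lower bound on every slab. We obtain a smooth controller of order five. Its field has no zero, because $\dot s=1$ wherever $\dot c=0$.

\emph{Hand-over.} Let $\mathcal W$ be the open set of states where $e(x)<\theta/2$ and where $c$ is negative or in the interior of a rest slab. A solution starting in $\mathcal W$ uses $u=k(x)$ until it enters a block, if it ever does. At that moment $d(x,F)>\theta/2>\eta_0$, so the first pass is not active. It is therefore idle, and $e$ does not increase. The same applies to the remaining passes, and the next rest slab holds the solution forever. Hence solutions starting in $\mathcal W$ are forward complete and use $u=k(x)$ at all times.

\emph{Every solution meets $\mathcal W$.} Suppose that one does not. Then it cannot remain in a rest slab, so it traverses all later slabs. Let $a_i$ be its position on entering block $i$.

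If $a_i\in K_i$, Theorem~\ref{thm:block}(b) gives $e<2\theta$ at the beginning or the end of some pass. By \eqref{growth}, the block ends with $e<\frac12$, and the solution remains in rest slab $i$. Hence $a_i\notin K_i$ for every block that the solution enters.

Since the solution avoids $\mathcal W$, it has $e\ge\theta/2$ in the rest slabs. An active pass in block $i$ would therefore give $a_{i+1}\in K_{i+1}$, by \eqref{exit} and the choice of $K_{i+1}$. So all passes in these blocks are idle, and $u=k(x)$ from some moment on. If $e>1$ from that moment on, then $d(a_i,a_{i+1})\le(n+1)\eta_i$, and the sequence $(a_i)$ is bounded. Otherwise $x$ follows a forward complete solution of the local law along which $e$ decreases to $0$. Since $e\ge\theta/2$ in every rest slab, all the $a_i$ are then reached within a bounded time, and again $(a_i)$ is bounded. In both cases $a_i\in K_i$ for large $i$, a contradiction.

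\emph{Conclusion.} All solutions are thus forward complete. Since $\mathcal W$ is open, continuous dependence shows that the solutions from a compact set all meet $\mathcal W$ before a common time $t_1$. After $t_1$ they use the local law. Their positions at $t_1$ form a compact subset of $\{e\le1\}$, so $e\to0$ uniformly. Finally, 3) holds with $\delta=\theta/2$ and $W_0=\{c<0\}$.
\end{proof}

Global convergence itself does not require a local law.

\begin{theorem}[Convergence Without a Local Law]\label{thm:nolocal}
For system \eqref{plant} under Assumption~\ref{as:global} alone, there is a controller of order five with properties 1) and 2) of Problem~\ref{problem}.
\end{theorem}
\begin{proof}
Let $k$ be a constant in $U$. Use \eqref{idle} with $G\ge1$ for $c\le0$, followed by blocks $1,2,\dots$ without rest slabs. For block $i$ take $F=M$, $\eta_i=2^{-i}$, and horizons $T(S)\ge1$ such that $e(X(T(S),\cdot))<\eta_i$ on $S$. Let $K_i$ contain the ball of radius $i$ about a fixed point, and let $K_{i+1}\supseteq L_i$. By Lemma~\ref{lem:stage}(i), the field has no zero and every solution traverses all later blocks. The time and the position $a_i$ of entry into block $i$ depend continuously on the initial state, because $\dot c>0$ there.

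Fix a compact set of initial states and a block $i_0$ that lies ahead of all of them. The positions $a_{i_0}$ form a compact set. While all passes are idle, $a_i$ stays within $\sum_i n\eta_i=n$ of that set. After an active pass in block $i$, \eqref{exit} gives $a_{i+1}\in K_{i+1}$. This forces a complete pass in block $i+1$, and by induction in every later block. Hence there is $i_1$ such that all these solutions make a complete pass in every block $i\ge i_1$.

Each complete pass lasts at least one time unit, so the solutions are forward complete. In block $i$ it ends with $e<2\eta_i$. By \eqref{growth}, $e\le\sigma_{\eta_i}^{2n}(2\eta_i)$ throughout block $i+1$. This bound tends to $0$, and the entry time into each block is bounded on the compact set. The convergence is therefore uniform.
\end{proof}

\begin{remark}
Theorem~\ref{thm:nolocal} does not assert that the path is invariant or Lyapunov stable. In Theorem~\ref{thm:main} these properties concern the error $e$, and they are asserted for $w(0)\in W_0$. In both theorems the virtual state may be unbounded, as it is in \cite{ygc}.
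\end{remark}

\section{Discussion: What Can Virtual Coordinates Remove?}\label{sec5}
Given a local law as in Assumption~\ref{as:local}, Theorem~\ref{thm:main} separates two kinds of obstruction to Problem~\ref{problem}.

Obstructions of the first kind rule out the continuous open-loop motions of Assumption~\ref{as:global}, and no number of virtual coordinates removes them. Consider a planar workspace with an obstacle and a closed path $\gamma$ with parameter $\vartheta\in\R$. A small sublevel set of the error is a contractible tube. A loop around the obstacle cannot be deformed into it, so convergence cannot be uniform on compact sets. This classical argument (compare \cite{sontag}) limits the extension to obstacles that is suggested in \cite{ygc}.

Every other obstruction is removed by five coordinates. The knot of Proposition~\ref{prop:clock} is an example. In tube coordinates $(\phi,y)$ around $\Gamma$, take $e=|y|^2$ and the local law $\dot\phi=1$, $\dot y=-y$ for $|y|\le1$. Extend both smoothly, with $e>1$ elsewhere. The inclusion $\Gamma\subset M$ is a homotopy equivalence, so there is a smooth strong deformation retraction onto $\Gamma$. Let it come to rest at time $1$. Its velocity is a strategy that satisfies Assumption~\ref{as:global}, because $\Gamma$ is compact and remains fixed. Theorem~\ref{thm:main} then gives a field under which every solution converges to $\Gamma$ and circulates along it, with convergence uniform on compact sets. No smooth time-varying feedback does this. In this sense virtual coordinates in closed loop, whose advantage over time is argued in \cite{ygc}, are strictly more powerful than a clock.

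\section{Conclusion and Future Work}\label{sec6}
For smooth systems with a convex input set, a stable continuous strategy that converges uniformly on compact sets can be replaced by a smooth, singularity-free and globally convergent field with five virtual coordinates, apart from a possible path parameter. Three of the five distinguish plans outside a set of codimension two. One measures time, and one counts attempts.

This is an existence result. The gains are not estimated, and they may be very large. The best constant in Theorem~\ref{thm:main} is at least one, by Proposition~\ref{prop:clock}, and at most five. Whether a single added coordinate always suffices remains open.

\begin{thebibliography}{99}
\bibitem{ygc} W. Yao, H. Garcia de Marina and M. Cao, ``Vector field guided path following control: Singularity elimination and global convergence,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2020. arXiv:2003.10012.
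\bibitem{tro} W. Yao, H. Garcia de Marina, B. Lin and M. Cao, ``Singularity-free guiding vector field for robot navigation,'' \emph{IEEE Trans. Robotics}, vol. 37, 2021.
\bibitem{xiao} Z. Xiao, S. Luo, Y. Lu, M. Xiao, W. Yao, B. Lin, X. Cheng and Y. Wang, ``Decoupling physical speed from path parameterization in singularity-free guiding vector fields,'' arXiv:2609.19726, 2026.
\bibitem{gool} J. P. van Gool, H. G. de Marina, B. Jayawardhana and S. Ahmed, ``Flatness-based geometric path following via guiding vector fields,'' arXiv:2610.08486, 2026.
\bibitem{wilson} F. W. Wilson, ``The structure of the level surfaces of a Lyapunov function,'' \emph{J. Differential Equations}, vol. 3, 1967.
\bibitem{sontag} E. D. Sontag, ``Stability and stabilization: Discontinuities and the effect of disturbances,'' arXiv:math/9902026, 1999.
\bibitem{kvalheim} M. D. Kvalheim, ``Obstructions to asymptotic stabilization,'' arXiv:2205.07840, 2022.
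\bibitem{coronpraly} J.-M. Coron and L. Praly, ``Adding an integrator for the stabilization problem,'' \emph{Systems Control Lett.}, vol. 17, 1991.
\bibitem{coron92} J.-M. Coron, ``Global asymptotic stabilization for controllable systems without drift,'' \emph{Math. Control Signals Systems}, vol. 5, 1992.
\bibitem{coron95} J.-M. Coron, ``On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law,'' \emph{SIAM J. Control Optim.}, vol. 33, 1995.
\bibitem{stallings} J. Stallings, ``The piecewise-linear structure of Euclidean space,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 58, 1962.
\bibitem{bing} R. H. Bing, ``Radial engulfing,'' in \emph{Conference on the Topology of Manifolds}. Prindle, Weber \& Schmidt, 1968.
\bibitem{branicky} M. S. Branicky, ``Universal computation and other capabilities of hybrid and continuous dynamical systems,'' \emph{Theoret. Comput. Sci.}, vol. 138, 1995.
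\bibitem{prieur} C. Prieur, ``Uniting local and global controllers with robustness to vanishing noise,'' \emph{Math. Control Signals Systems}, vol. 14, 2001.
\bibitem{schubert} H. Schubert, ``Knoten und Vollringe,'' \emph{Acta Math.}, vol. 90, 1953.
\bibitem{repovs} D. Repov\v{s} and A. B. Skopenkov, ``A deleted product criterion for approximability of maps by embeddings,'' \emph{Topology Appl.}, vol. 87, 1998.
\bibitem{gp} V. Guillemin and A. Pollack, \emph{Differential Topology}. Prentice-Hall, 1974.
\end{thebibliography}

\end{document}
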